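# Inference in hidden Markov random fields: undecidability of local asymptotic normality and of the information bound

Claude

*Autonomous unpublished manuscript*

For a smoothly parametrized finite hidden Markov chain with positive transitions, the likelihood is locally asymptotically normal and the Fisher information can be computed to any accuracy. We show that both facts are lost when the hidden process is a random field, even one that is finite-state, strictly positive and one-dependent. In every dimension $d\ge2$ local asymptotic normality is undecidable. In the plane, so is asymptotic normality of the maximum likelihood estimator. For $d\ge 3$ no algorithm can tell whether the observations retain more than 99% or less than 1% of the complete-data information, even among models that are locally asymptotically normal at every parameter value. It follows that the windows needed by a nearly efficient composite likelihood outgrow every computable bound.

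*Keywords:* composite likelihood; Fisher information; hidden Markov random fields; local asymptotic normality; maximum likelihood; undecidability

## 1. Introduction and basic results

Hidden Markov random fields, in which a finite-state lattice field is seen through independent noise at each site, are standard models in image analysis and spatial statistics. Likelihood theory for their one-dimensional counterparts is well understood. Extending Baum and Petrie (1966), Bickel and Ritov (1996) proved local asymptotic normality (LAN) for hidden chains with positive transition probabilities. They also expressed the Fisher information through a series with explicit geometric error bounds. Asymptotic normality of the maximum likelihood estimator (MLE) followed in Bickel *et al.* (1998).

Bickel and Ritov proposed carrying the theory over to fields, possibly with the help of pseudo-likelihoods. In that setting Comets and Gidas (1992) proved consistency of the MLE, and Lai and Lim (2015) obtained efficiency of block composite likelihood under assumptions of correlation decay. Lee *et al.* (2025) study Gaussian mixtures with Ising labels. The obstacle to a general theory is that conditioning on the observations can destroy the mixing of a field, as Rebeschini and van Handel (2015) showed.

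One might hope that this obstructs only the method of proof. We show that the theorems of Bickel and Ritov and of Bickel *et al.* are false for fields, and that no algorithm can separate the models for which they hold from the others. Moreover, when they hold at every parameter value, no algorithm can approximate the information bound.

Undecidability is familiar for lattice systems at zero temperature or with hard constraints (Hochman and Meyerovitch 2010; Cubitt *et al.* 2015). In a strictly positive, rapidly mixing field, however, a pattern that encodes a long computation is exponentially rare, and one expects its numerical effect to be negligible. For the Kullback–Leibler rate this is true. Our main point is that an arbitrarily faint effect of this kind can move the Fisher information across almost its whole possible range.

The rest of this section gives the model, the results and a discussion. Section 2 describes the constructions, states the main lemmas and deduces the theorems. The lemmas are proved in Section 3.

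The parameter $\vartheta$ ranges over the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. We observe $Y_v$ for $v\in\Lambda_n=\{1,\dots,n\}^d$, and put $N=n^d$. Distances on $\mathbb Z^d$ are in the maximum norm, and $e_1,\dots,e_d$ are the unit vectors.

(i) (Hidden field.) $X=(X_v)_{v\in\mathbb Z^d}$ has states $\{1,\dots,K\}$. Given the states outside a finite set, the probability of a configuration inside it is proportional to the product of weights $\alpha_j(x_v,x_{v+e_j})$ over the edges meeting the set.

(ii) (Noise.) Given $X$, the $Y_v$ are independent, with densities $g_\vartheta(\cdot\mid X_v)$.

(iii) (Observation space.) $Y_v$ consists of finitely many angles and a finite-valued coordinate. Densities are taken with respect to Haar probability measure times counting measure.

**Assumption 1.** *The weights are positive rationals and do not depend on $\vartheta$. They determine a unique field, and this field is one-dependent: its restrictions to sets at distance at least 2 are independent.*

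**Assumption 2.** *The densities are strictly positive. For each state and each value of the finite coordinate, they are trigonometric polynomials in $\vartheta$ and the angles, with algebraic coefficients.*

**Assumption 3.** *One of the angles, $Z_v$, is independent of $X$ and of the other coordinates, and has density $1+\beta\cos(z-\vartheta)$, where $0<\beta<1$.*

We call such a model *admissible*. It is specified by a finite list of algebraic numbers, so it can be the input of an algorithm. By Assumption 3, a single observation identifies $\vartheta$ and carries information at least $J_0=1-(1-\beta^2)^{1/2}>0$. For $d=1$, every admissible model satisfies the assumptions of Bickel and Ritov (1996).

Let $I_n(\vartheta)$ be the Fisher information in $Y_{\Lambda_n}$. Let $I_c(\vartheta)$ be the information in one pair $(X_v,Y_v)$, which is the complete-data information per site. We show in Lemma 2.3 that

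$$I(\vartheta)=\lim_{n\to\infty}I_n(\vartheta)/N \tag{1.1}$$

exists, and clearly $J_0\le I\le I_c$. Fix the true value $\vartheta_0$, and let $L_n(\tau)$ be the likelihood ratio of $\vartheta_0+\tau N^{-1/2}$ to $\vartheta_0$. The model is LAN at $\vartheta_0$ with information $J$ if there are statistics $\Delta_n$, converging in law to $\mathcal N(0,J)$, such that for bounded $\tau_n$

$$\log L_n(\tau_n)=\tau_n\Delta_n-\tfrac12\tau_n^2J+o_P(1). \tag{1.2}$$

The MLE over $\mathbb T$ is denoted by $\hat\vartheta_n$.

A *tile* is a unit square with coloured sides. One colour is called blank. A *tile set* $T$ is a finite non-empty set of tiles, none of which is blank on all four sides. A *finite tiling* places translates of tiles of $T$ on the sites of a finite non-empty set $F\subset\mathbb Z^2$, its *support*, so that touching sides have the same colour and all sides facing $F^c$ are blank. We call $T$ *solvable*, if it has a finite tiling. We use the theorem of Kari (1994) that *no algorithm decides whether a given tile set is solvable*.

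Fix a rational $\epsilon\in(0,1/2)$. Our results are the following.

**Theorem 1.1.** *Let $d\ge3$. There is an algorithm that converts each tile set $T$ into an admissible model with these properties. The information $I$ does not depend on $\vartheta$. At every $\vartheta_0$ the model is LAN with information $I$, and $N^{1/2}(\hat\vartheta_n-\vartheta_0)\to\mathcal N(0,1/I)$ in law. For all $\vartheta$,*

$$I\ge(1-\epsilon)I_c(\vartheta)\ \text{ if $T$ is solvable},\qquad I\le\epsilon I_c(\vartheta)\ \text{ if it is not}. \tag{1.3}$$

**Theorem 1.2.** *Let $d=2$ and $\vartheta_0=0$. There is an algorithm that converts each tile set $T$ into an admissible model with these properties.*

(a) *If $T$ is solvable, the model is LAN with information $I(0)\ge(1-\epsilon)I_c(0)$, and $N^{1/2}\hat\vartheta_n\to\mathcal N(0,1/I(0))$ in law.*

(b) *If $T$ is not solvable, then $I(0)\le\epsilon I_c(0)$, and the finite-dimensional laws of $\log L_n$ converge to those of*

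$$\zeta(\tau)=\tau G_0+\log\cosh(\tau G_1)-\tfrac12\tau^2(J_0+J_1), \tag{1.4}$$

*where $J_1>0$ and the $G_i\sim\mathcal N(0,J_i)$ are independent. The model is not LAN, and $N^{1/2}\hat\vartheta_n$ has a non-normal limit law.*

**Theorem 1.3.** *Let $d\ge3$. There is an algorithm that converts each tile set $T$ into an admissible model which is LAN at $0$ if and only if $T$ is not solvable.*

**Corollary 1.1.** *Let $d\ge2$, and consider algorithms whose input is an admissible model on $\mathbb Z^d$.*

(a) *No algorithm decides whether the model is LAN at $0$. For $d=2$, none decides whether the MLE is asymptotically normal there.*

(b) *No algorithm approximates $I(0)/I_c(0)$ within a fixed error smaller than $1/2$. For $d\ge3$ this remains so if the model is known to be LAN everywhere and the algorithm may choose the parameter value.*

(c) *For $d\ge3$, no algorithm halts on exactly those models that are LAN at $0$.*

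The error $1/2$ in (b) is achieved by always answering $1/2$. Part (c) says that every algorithmically verifiable system of sufficient conditions for LAN misses some LAN model.

**Corollary 1.2.** *Let $d\ge3$, and let $r$ be any computable integer-valued function of the model. There is an admissible model, LAN everywhere, with $J_0\le\epsilon I/(1-\epsilon)$ and with the following property. For every set $D$ of diameter at most $r$, the density of $Y_D$ is the density of $Z_D$ times a factor free of $\vartheta$.*

In this model, a composite likelihood built from marginal or conditional densities on such windows uses only the $Z_v$. It therefore retains at most a fraction $\epsilon/(1-\epsilon)$ of the information.

### Discussion of assumptions

Since the results are negative, the strength of Assumptions 1–3 counts in their favour. The hidden field has no phase transition, the observations are one-dependent and identify the parameter, and all scores are bounded.

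The Kullback–Leibler rate between two rational parameter values is computable for every admissible model. Indeed, cutting the lattice into cubes of side $k$ changes the log-likelihood by at most $C/k$ per site, with $C$ explicit in terms of the weights. It is only the behaviour at the scale $N^{-1/2}$ that cannot be computed.

The proof of Bickel and Ritov rests on the principle that disclosing a sparse set of hidden states adds little information. In the unsolvable case of Theorem 1.1 this principle fails at every $\vartheta$. The proof of Lemma 2.5 shows that disclosing each state independently, with any fixed positive probability however small, restores nearly all of $I_c$.

### Extensions

Our constructions leave three questions open:

(a) Does Theorem 1.1 hold in the plane? There we obtain the gap (1.3) at one parameter value only.

(b) Do the results persist when the densities $g_\vartheta(\cdot\mid a)$ are linearly independent, or when $K$ is bounded? In our models they are dependent, and $K$ grows with $T$.

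(c) Can the information of a single admissible model be a non-computable real number? We prove only that no algorithm works for all models.

## 2. Proof of Theorems 1.1–1.3

We first outline the argument.

I. We may let the law of $Y_v$ depend on several neighbouring sites of an i.i.d. hidden field. Such a scheme can be rewritten as an admissible model.

II. From $T$ we build an extra observation, the *switch*. It is pure noise if $T$ is not solvable. Otherwise it gives unbiased readings of a chosen hidden variable, with a variance that has no computable bound.

III. For Theorem 1.1 we hide an angle at each site and observe noisy differences of neighbouring angles, all shifted by $\vartheta$. An exact quadrature identity makes the law of these differences free of $\vartheta$, although the hidden angles take only finitely many values.

IV. Summing the differences along a path of length $k$ multiplies $\vartheta$ by $k$, and leaves hidden angles only at the two ends. These can be cancelled with the readings of the switch. After averaging over paths and letting $k\to\infty$, the variance of the readings drops out and almost all of $I_c$ is recovered.

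V. For Theorems 1.2 and 1.3 we hide signs instead of angles. LAN then depends on which global changes of sign the switch leaves undetected.

Several ingredients are borrowed. Counting tilings by contracting local weights is a familiar device (see Scarpa *et al.* 2020). Averaging over random paths to estimate relative phases is due to Abbe *et al.* (2018), and was used by Garban and Spencer (2022). The paths are a variant of those of Benjamini *et al.* (1998) and Häggström and Mossel (1998). Noisy products of neighbouring signs form the example of Rebeschini and van Handel (2015). We analyse them with the posterior sampling identity of Nishimori (1981) and the disagreement argument of van den Berg (1993).

A *scheme* consists of i.i.d. variables $\eta_v$, uniform on a finite set, and observations that are independent given $\eta$, with densities

$$h_\vartheta(y\mid\eta_v,\eta_{v+e_1},\dots,\eta_{v+e_d})$$

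as in Assumptions 2 and 3. Let $I_h(\vartheta)$ be the information in $(\eta,Y_v)$. In the schemes below, the listed coordinates of $Y_v$ are independent given $\eta$.

**Lemma 2.1.** *From a scheme one can compute an admissible model in which $Y$ has the same law for every $\vartheta$, and $I_h\le I_c\le(1+\epsilon/2)I_h$.*

We now define the switch. A *plane* is a translate of $\mathbb Ze_1+\mathbb Ze_2$. To each edge $e$ lying in a plane and each non-blank colour $c$, attach an independent fair sign $s_{e,c}$. Put $s_{e,c}=1$ when $c$ is blank. The signs of the edge $\{v-e_j,v\}$ are stored in $\eta_v$. Let

$$\chi_v=\frac1{|T|}\sum_{t\in T}\ \prod_{e\ni v}s_{e,t(e)}, \tag{2.1}$$

where the product is over the four such edges at $v$, and $t(e)$ is the colour of the side crossed by $e$ when $t$ is placed at $v$.

The *key* $\phi_v$ is a function of $\eta_v,\eta_{v+e_1},\dots,\eta_{v+e_d}$ that does not involve these signs. Its values are algebraic complex numbers of modulus 1. Fix a rational $p\in(0,1)$. The output $B_v$ of the switch is the zero vector with probability $1-p$. Otherwise we call $v$ *active*, and for $b=(b_0,b_1,b_2)\in\{\pm1\}^3$,

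$$P(B_v=b\mid\eta)=\frac p8\Big\{1+\frac{\chi_v}4\,(b_0+b_1\operatorname{Re}\phi_v+b_2\operatorname{Im}\phi_v)\Big\}>0. \tag{2.2}$$

Let $\mathcal K$ be the $\sigma$-field generated by all variables of the scheme other than the signs and outputs of this switch.

**Lemma 2.2.** (a) *If a finite set $D$ contains no support of a finite tiling in any plane, then $B_D$ is independent of $\mathcal K$ and its law is free of $\vartheta$.*

(b) *If $T$ is solvable, there are $R<\infty$ and uniformly bounded statistics $W_a$, $a\in\mathbb Z^d$, such that $W_a$ depends only on the $B_v$ with $|v-a|\le R$, and $\mathrm E(W_a\mid\mathcal K)=\phi_a$. Given $\mathcal K$, the $W_a$ at sites pairwise more than $R$ apart are independent.*

**Lemma 2.3.** *In every admissible model the following hold.*

(a) *The limit (1.1) exists and equals $\sup_kI_k(\vartheta)/(k+1)^d$.*

(b) *If no $I_n$ depends on $\vartheta$, the model is LAN at every point, with information $I$.*

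(c) *If the finite-dimensional laws of $\log L_n$ converge to those of a continuous process with an almost surely unique maximizer $\hat\tau$, then $N^{1/2}(\hat\vartheta_n-\vartheta_0)\to\hat\tau$ in law.*

The *phase scheme* is defined as follows. Let $f$ be an even, strictly positive density on $\mathbb T$ which is a trigonometric polynomial of degree $m$ with rational coefficients. The hidden angles $\psi_v$ are i.i.d. and uniform on the multiples of $2\pi/(2dm+1)$. At $v$ we observe $Z_v$, a switch with key $e^{\mathrm i\psi_v}$ and $p=1/2$, and the angles

$$U_{v,j}=\vartheta+\psi_{v+e_j}-\psi_v+\xi_{v,j},\qquad 1\le j\le d. \tag{2.3}$$

The $\xi_{v,j}$ are i.i.d. with density $f$. Put

$$\lambda=\mathrm E\cos\xi,\qquad s^2=\mathrm E\sin^2\xi,\qquad J_f=\int (f')^2/f .$$

**Lemma 2.4.** *In the phase scheme the law of $U$ does not depend on $\vartheta$.*

**Lemma 2.5.** *Let $d\ge3$. There are $\lambda_0<1$ and $C$, depending only on $d$, such that in the phase scheme with $\lambda\ge\lambda_0$ and $T$ solvable,*

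$$I\ge\frac{d}{s^2\{1+C(1-\lambda)\}}. \tag{2.4}$$

The essential feature of (2.4) is that the right-hand side does not involve $T$.

In the *sign scheme* the hidden $\sigma_v$ are i.i.d. fair signs. At $v$ we observe $Z_v$ and signs $U_{v,1},U_{v,2},V_v$ with

$$P(U_{v,j}\ne\sigma_v\sigma_{v+e_j}\mid\eta)=p,\qquad \mathrm E_\vartheta(V_v\mid\eta)=\tfrac12\sigma_v\sin\vartheta . \tag{2.5}$$

If $d=2$ we also observe a switch with key $\sigma_v$. If $d\ge3$ we observe instead $d-2$ switches, with independent sets of signs and keys $\sigma_v\sigma_{v+e_j}$, $3\le j\le d$. The switches use the same $p$ as (2.5).

Take $\vartheta_0=0$. Then the $V_v$ are i.i.d. fair signs, independent of everything else. Let $\langle\cdot\rangle$ denote averaging over $x\in\{\pm1\}^{\Lambda_n}$ with respect to the conditional law of $\sigma_{\Lambda_n}$ given $(U,B)_{\Lambda_n}$. The same brackets denote averaging over two independent draws $x,x'$. Put $(x,x')=N^{-1}\sum_vx_vx'_v$. Since the law of $(\sigma,U,B)$ is free of $\vartheta$,

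$$L_n(\tau)=L_n^Z(\tau)M_n(\tau),\qquad M_n(\tau)=\langle\ell_\tau(x)\rangle,\qquad \ell_\tau(x)=\prod_{v\in\Lambda_n}\big\{1+\tfrac12V_vx_v\sin(\tau N^{-1/2})\big\}. \tag{2.6}$$

Here $L_n^Z$ is the likelihood ratio of the i.i.d. sample $Z_{\Lambda_n}$, which satisfies (1.2) with information $J_0$.

**Lemma 2.6.** *Let $d=2$ and $0<\delta\le1/10$, and let $p$ be small enough, depending only on $\delta$. There are a constant $q\ge(1-2\delta)^2$ and random vectors $m\in[-1,1]^{\Lambda_n}$, independent of $(V,Z)$, such that $(m,m)\to q$ in probability and, for bounded $\tau_n$:*

(a) *if $T$ is solvable, then $m=\langle x\rangle$ and $M_n(\tau_n)=\ell_{\tau_n}(m)+o_P(1)$;*

(b) *if not, then $\langle x\rangle=0$ and $M_n(\tau_n)=\frac12\{\ell_{\tau_n}(m)+\ell_{\tau_n}(-m)\}+o_P(1)$.*

**Lemma 2.7.** *Let $d\ge3$, and let $p$ be smaller than an absolute constant. Then $M_n$ is an even function. If $T$ is not solvable, $M_n(\tau_n)\to1$ in probability for bounded $\tau_n$. If $T$ is solvable, there are no constants $c_n$ with $\log M_n(1)-c_n\to0$ in probability.*

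**Proof of Theorem 1.1.** For the density proportional to $e^{\kappa\cos x}$ we have $J_f=\kappa^2s^2$, and integration by parts gives $\lambda=\kappa s^2$. Hence $s^2J_f=\lambda^2<1$. As $\kappa\to\infty$, $\lambda\to1$ and $J_f\to\infty$. For integer $\kappa$ this density is the $C^1$ limit, as $m\to\infty$, of the positive rational trigonometric polynomials proportional to $(1+\kappa m^{-1}\cos x)^m$. We can therefore fix $f$, depending only on $d$ and $\epsilon$, with $s^2J_f\le1$, with $\lambda$ as near 1 and $J_f$ as large as we please.

Take the phase scheme with this $f$ and $\beta=1/2$, and apply Lemma 2.1. Here $I_h=J_0+dJ_f$. Changing $\vartheta$ rotates all the observed angles, so no $I_n$ depends on $\vartheta$. Lemma 2.3 gives LAN and the limit law of the MLE.

If $T$ is not solvable, Lemmas 2.2(a) and 2.4 give $I=J_0$, which is at most $\epsilon I_h$ for a suitable $f$. If $T$ is solvable, Lemma 2.5 gives

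$$I\ge dJ_f/\{1+C(1-\lambda)\}\ge(1-\epsilon/2)I_h,$$

again for a suitable $f$. With the bounds of Lemma 2.1 this is (1.3). □

**Proof of Theorem 1.2.** Take the sign scheme with $p$ as in Lemma 2.6, and apply Lemma 2.1. Put $J_1=q/4$ and $\Delta_n'=\frac12N^{-1/2}\sum_vV_vm_v$. Expanding the logarithm,

$$\log\ell_{\tau_n}(\pm m)=\pm\tau_n\Delta_n'-\tfrac12\tau_n^2J_1+o_P(1). \tag{a}$$

The central limit theorem, applied given $m$, shows that $\Delta_n'\to\mathcal N(0,J_1)$ in law. Also $\Delta_n'$ is independent of $Z$. By (2.6) and Lemma 2.6, the model is LAN with information $J=J_0+J_1$ if $T$ is solvable, and has the limit (1.4) otherwise.

Differentiating (2.6) at $\tau=0$ gives

$$I_n(0)/N=J_0+\tfrac14\mathrm E(\langle x\rangle,\langle x\rangle). \tag{b}$$

So $I(0)=J$ in the first case and $I(0)=J_0$ in the second. Since $I_h(0)=J_0+1/4$, the information bounds follow on taking $\delta$ and a rational $\beta$ small. Lemma 2.3(c) completes part (a).

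In case (b), $\zeta(1)+\zeta(-1)$ is not constant, so (1.2) fails. It remains to study the maximizer of $\zeta$. Suppose $G_0>0$. Then $\zeta(\tau)>\zeta(-\tau)$ for $\tau>0$. The derivative

$$\zeta'(\tau)=G_0+G_1\tanh(\tau G_1)-J\tau$$

is concave on $[0,\infty)$, positive at 0 and eventually negative. Hence the maximizer $\hat\tau$ is unique. The case $G_0<0$ is symmetric, so Lemma 2.3(c) applies. The law of $\hat\tau$ is symmetric, and for $t>0$,

$$P(\hat\tau>t)=2P\{G_0>0,\ G_1>0,\ G_0+G_1\tanh(tG_1)>Jt\}. \tag{c}$$

Put $G=G_0+G_1$. Since $y\{1-\tanh(ty)\}\le e^{-t}$ for $y,t\ge1$, we have for $t\geq 1$

$$2P(G>Jt+e^{-t},\ G_0>0,\ G_1>1)\le P(\hat\tau>t)\le2P(G>Jt). \tag{d}$$

Now $P(G_0>0,G_1>1\mid G)\to1$ as $G\to\infty$. Therefore $P(\hat\tau>t)/P(G>Jt)\to2$. For a centred normal variable in place of $\hat\tau$, this ratio would tend to $0$, $1$ or $\infty$. □

**Proof of Theorem 1.3.** Take the sign scheme with $\beta=1/2$ and $p$ as in Lemma 2.7, and apply Lemma 2.1. If $T$ is not solvable, (2.6) gives LAN with information $J_0$. If $T$ is solvable and (1.2) held, then

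$$2\log M_n(1)=\log\{L_n(1)L_n(-1)\}-\log\{L_n^Z(1)L_n^Z(-1)\}$$

would converge in probability to $J_0-J$, contrary to Lemma 2.7. □

**Proof of Corollary 1.1.** An algorithm as in (a) or (b) would decide solvability by Theorems 1.1–1.3, with $\epsilon$ chosen small for (b). An algorithm as in (c) would, by Theorem 1.3, halt exactly on the unsolvable tile sets. Running it alongside a search for a finite tiling would again decide solvability. □

**Proof of Corollary 1.2.** Use the models of Theorem 1.1. For some solvable $T$, every finite tiling has a support of diameter greater than the value of $r$ at the corresponding model. Otherwise a finite search would decide solvability. For this $T$, the factorization follows from Lemmas 2.2(a) and 2.4, and $J_0\le\epsilon I_c\le\epsilon I/(1-\epsilon)$. □

## 3. Further lemmas and proofs

We begin with the four lemmas that need no preparation.

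**Proof of Lemma 2.1.** For rational $t\in(0,1)$, let $\Pi$ be the transition matrix that keeps a value of $\eta_v$ with probability $1-t$ and otherwise redraws it uniformly. Given $\eta$, draw the $\eta_{v,j}$ independently from $\Pi(\eta_{v+e_j},\cdot)$. Put $X_v=(\eta_v,\eta_{v,1},\dots,\eta_{v,d})$.

This field has the positive weights $\alpha_j(a,b)=\Pi(b_0,a_j)$. They couple only variables within one of the disjoint finite groups $\{\eta_v,\eta_{v-e_1,1},\dots,\eta_{v-e_d,d}\}$. In any field with these weights the groups are therefore i.i.d., with the law just described. Assumption 1 follows.

Define

$$g_\vartheta(y\mid a_0,\dots,a_d)=\sum_{c_1,\dots,c_d}\ \prod_{j=1}^d\Pi^{-1}(a_j,c_j)\;h_\vartheta(y\mid a_0,c_1,\dots,c_d). \tag{a}$$

The rows of $\Pi^{-1}$ sum to one, so $g_\vartheta$ integrates to one. The factor belonging to $Z_v$ is unchanged. Averaging (a) over the $\eta_{v,j}$ gives back $h_\vartheta$.

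As $t\to0$, $g$ and $\partial_\vartheta g$ converge uniformly to $h$ and $\partial_\vartheta h$. For small $t$, therefore, $g>0$ and $I_c<(1+\epsilon/2)I_h$. These are strict inequalities between computable continuous functions on compact sets, so a suitable $t$ can be found by search. For this $t$ the observations have the required law. Finally $I_h\le I_c$, because $X$ determines $\eta$. □

**Proof of Lemma 2.2.** We have $\mathrm Es_{e,c}s_{e,c'}=1\{c=c'\}$, and $\mathrm Es_{e,c}=0$ unless $c$ is blank. For a finite non-empty subset $F$ of a plane, multiplying out (2.1) gives

$$\mathrm E\prod_{v\in F}\chi_v=|T|^{-|F|}\,\#\{\text{finite tilings with support }F\}. \tag{a}$$

Different planes use independent signs. To obtain the conditional law of $B_D$ given $\mathcal K$, multiply out the product of the factors (2.2) and average over the signs. Under the hypothesis of part (a), only the constant term survives. This proves that part.

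For part (b), let $F\ni0$ be a support. By (2.2),

$$\mathrm E(B_{v,0}\mid\eta)=p\chi_v/4,\qquad \mathrm E(B_{v,1}+\mathrm iB_{v,2}\mid\eta)=p\chi_v\phi_v/4 .$$

Let $c=(p/4)^{|F|}\,\mathrm E\prod_{v\in F}\chi_v$, which is positive by (a), and put

$$W_a=c^{-1}(B_{a,1}+\mathrm iB_{a,2})\prod_{v\in F\setminus\{0\}}B_{a+v,0}. \tag{b}$$

Then $\mathrm E(W_a\mid\mathcal K)=\phi_a$. With $R=2\operatorname{diam}F+2$, statistics at sites more than $R$ apart involve disjoint sets of outputs and of signs. □

**Proof of Lemma 2.3.** (a) The cube $\Lambda_n$ contains $b=\lfloor n/(k+1)\rfloor^d$ cubes of side $k$ at mutual distance at least 2. The observations $Y'$ in these cubes form an i.i.d. sample of size $b$, so $I_n\ge bI_k$. Hence $\liminf I_n/N\ge\iota_k:=I_k/(k+1)^d$ for every $k$, and the claim follows.

(b) Let $q_\vartheta$ be the density of $Y'$, and $r_\vartheta$ the conditional density of the remaining observations given $Y'$. Write $\vartheta_\tau=\vartheta_0+\tau N^{-1/2}$. For fixed $k$, the i.i.d. Taylor expansion gives, uniformly in $|\tau|\le M$,

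$$\log(q_{\vartheta_\tau}/q_{\vartheta_0})=\tau\Delta_{n,k}-\tfrac12\tau^2\iota_k+o_P(1), \tag{a}$$

where the normalized score $\Delta_{n,k}$ of $Y'$ converges in law to $\mathcal N(0,\iota_k)$. It is the conditional expectation given $Y'$ of the normalized score $\Delta_n$ of the whole sample. Thus

$$\mathrm E(\Delta_n-\Delta_{n,k})^2=(I_n-bI_k)/N\to I-\iota_k. \tag{b}$$

Let $A$ be the event that $q_{\vartheta_\tau}\ge cq_{\vartheta_0}$ for all $|\tau|\le M$. By (a), and since $\iota_k\le I$, $\liminf_nP(A)$ tends to 1 as $c\to0$, uniformly in $k$. By hypothesis,

$$\int q_\vartheta(\partial_\vartheta r_\vartheta)^2/r_\vartheta=I_n-bI_k\quad\text{for every }\vartheta.$$

Write $r_{\vartheta_\tau}^{1/2}-r_{\vartheta_0}^{1/2}$ as the integral of its derivative and apply the Cauchy–Schwarz inequality. For $|\tau|\le M$ this gives

$$\mathrm E\big[\{(r_{\vartheta_\tau}/r_{\vartheta_0})^{1/2}-1\}^2;A\big]\le\frac{M^2}{4c}\,\frac{I_n-bI_k}{N}. \tag{c}$$

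Let $n\to\infty$, then $k\to\infty$, then $c\to0$. Since $\iota_k\to I$, relations (a)–(c) yield (1.2) and the normal limit of $\Delta_n$.

(c) We follow the method of Ibragimov and Has'minskii (1981). Put $u=L_n^{1/2}$. Then $\mathrm Eu'(\tau)^2\le\frac14\sup I_c$. Assumption 3 gives $\mathrm Eu(\tau)\le e^{-c\tau^2}$ for $|\tau|\le\pi N^{1/2}$, with some $c>0$. On any unit interval, and for $0<h\le1$,

$$\sup u\le h^{-1}\int u+\Big(h\int(u')^2\Big)^{1/2}. \tag{d}$$

For such an interval at distance $j$ from 0, choosing $h=e^{-2cj^2/3}$ gives $\mathrm E\sup u\le Ce^{-cj^2/3}$. Since $u(0)=1$, the maximizers are tight. The bound on $u'$ also makes $u$ tight in $C[-M,M]$ for each $M$. The argmax continuous mapping theorem now applies. □

**Proof of Lemma 2.4.** The density of finitely many of the $U_{v,j}$ is the average over $\psi$ of

$$\prod f(u_{v,j}-\vartheta-\psi_{v+e_j}+\psi_v).$$

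In each $\psi_v$ this is a trigonometric polynomial of degree at most $2dm$. Its average over $2dm+1$ equally spaced points therefore equals its average over $\mathbb T$. In the resulting Haar integral, replace $\psi_v$ by $\psi_v-\vartheta(v_1+\dots+v_d)$. This removes $\vartheta$. □

For Lemma 2.5 we need random paths that seldom overlap. A path is *oriented* if all its steps belong to $\{e_1,\dots,e_d\}$. We use $\mathbf P$ and $\mathbf E$ for the law of the random path, which has nothing to do with the data.

**Lemma 3.1.** *Let $d\ge3$. There are a random sequence of steps, each uniform on $\{e_1,\dots,e_d\}$, and constants $\lambda_0<1$ and $C$, with the following property. Start the random path at any site and stop it after any fixed number of steps. Let $H$ be the number of edges it shares with a fixed oriented path $\pi$. Then*

$$\mathbf EH^2\lambda^{-4H}\le C\,\mathbf EH\qquad(\lambda_0\le\lambda\le1). \tag{3.1}$$

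**Proof of Lemma 3.1.** For each level $j\ge0$, divide time into consecutive blocks of length $2^j$. Give each block an independent probability vector, uniform on the simplex. At each time choose a level independently, with probabilities $w_j$ proportional to $2^{-j/4}$. Draw the step from the vector of the current block at that level.

Condition on the first $t$ steps. The next $u$ times contain a whole block of some level $j$ with $2^j>u/4$. The number $\nu$ of steps drawn from that block's vector is binomial with parameters $2^j$ and $w_j$. Given all the levels and all the other steps, the sum of these $\nu$ steps is uniform on its $\binom{\nu+d-1}{d-1}$ possible values. So the conditional probability of occupying any given site at time $t+u$ is at most

$$\mathbf E\frac{2}{(\nu+1)(\nu+2)}\le\frac2{(2^jw_j)^2}\le Cu^{-3/2}. \tag{a}$$

The path $\pi$ has at most one site with a given coordinate sum. By (a), the conditional expected number of visits to $\pi$ after any stopping time is at most a constant $C_1$. Apply Markov's inequality at the times when shared edges are completed. With $C_2=\lceil2C_1\rceil$ we get

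$$\mathbf P(H\ge1+iC_2)\le2^{-i}\,\mathbf P(H\ge1),\qquad i\ge0. \tag{b}$$

This implies (3.1) when $\lambda_0^{-4C_2}<2$. □

**Proof of Lemma 2.5.** The information does not depend on $\vartheta$, so we bound it at 0. Let $W_a$ and $R$ be as in Lemma 2.2(b), and put $w_a=W_ae^{-\mathrm i\psi_a}$. The field $w$ is bounded and independent of $\xi$. Given $\psi$, it has mean 1 and is independent at sites pairwise more than $R$ apart.

Fix $k>dR$. For an oriented path $\pi$ with $k$ edges, leading from $a$ to $b$, define the statistic

$$S_\pi=\lambda^{-k}W_a\overline{W_b}\exp\Big(\mathrm i\sum_{e\in\pi}U_e\Big)=e^{\mathrm ik\vartheta}\,w_a\overline{w_b}\prod_{e\in\pi}\frac{e^{\mathrm i\xi_e}}\lambda. \tag{a}$$

Since $|a-b|>R$, its mean is $e^{\mathrm ik\vartheta}$. Let $\pi(a)$ be the random path of Lemma 3.1, started at $a$ and stopped after $k$ steps. Put

$$S=\sum_{a\in\Lambda_n}\mathbf E\operatorname{Im}S_{\pi(a)},\qquad\text{so that}\qquad \mathrm E_\vartheta S=N\sin k\vartheta. \tag{b}$$

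We now bound the variance of $S$ at $\vartheta=0$. Call two paths *close* if an endpoint of one is within distance $R$ of an endpoint of the other. Let $\pi$ and $\pi'$ share $H$ edges. If they are not close, then

$$\mathrm E_0S_\pi\overline{S_{\pi'}}=\lambda^{-2H},\qquad \mathrm E_0S_\pi S_{\pi'}=\lambda^{-2H}(1-2s^2)^H,$$

and hence

$$\mathrm E_0\operatorname{Im}S_\pi\operatorname{Im}S_{\pi'}=\tfrac12\lambda^{-2H}\{1-(1-2s^2)^H\}\le s^2H\lambda^{-2H}. \tag{c}$$

If they are close, the left-hand side of (c) is at most $\|W\|_\infty^4\lambda^{-2H}$, by the independence of $w$ and $\xi$.

Fix $\pi$, and let $H_a$ be the number of edges it shares with $\pi(a)$. For a given edge of $\pi$ and a given step of the random path, the directions agree with probability $1/d$. When they do, exactly one starting point makes the two edges coincide. Thus

$$\sum_{a\in\mathbb Z^d}\mathbf EH_a=k^2/d. \tag{d}$$

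Since $H\lambda^{-2H}\le H+2\log(1/\lambda)H^2\lambda^{-2H}$, it follows from (3.1) and (d) that

$$\sum_a\mathbf EH_a\lambda^{-2H_a}\le\{1+C(1-\lambda)\}\,k^2/d, \tag{e}$$

with $C$ depending only on $d$.

For a given sequence of steps, at most $C_R=4(2R+1)^d$ starting points give a path close to $\pi$. Separate the case $H_a=0$, and use the Cauchy–Schwarz inequality, (3.1) and (d):

$$\sum_a\mathbf E[\lambda^{-2H_a};\ \pi(a)\text{ close to }\pi]\le C_R+\Big(C_R\sum_a\mathbf EH_a^2\lambda^{-4H_a}\Big)^{1/2}=O(k). \tag{f}$$

Combining (c), (e) and (f),

$$\operatorname{var}_0S\le N\big[s^2\{1+C(1-\lambda)\}k^2/d+C_Tk\big], \tag{g}$$

where $C_T$ depends on the tile set but not on $k$ or $n$.

The statistic $S$ uses only observations in a cube of side $n'=n+k+2R$. By (b) and the Cramér–Rao inequality, $I_{n'}\ge N^2k^2/\operatorname{var}_0S$. Let $n\to\infty$ and then $k\to\infty$. The term containing $C_T$ disappears, and (2.4) follows. □

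Two more lemmas are needed for the sign scheme. The first is a Peierls estimate. Let $d=2$, and let some of the edges within $\Lambda_n$ be declared *bad*. Two edges are adjacent if they lie on a common unit square. A *cluster* is a connected component of the bad edges. For a cluster $\Gamma$, let $Q(\Gamma)$ be the smallest rectangle of sites containing its endpoints. The *sea* is the set of sites lying in no $Q(\Gamma)$.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there is $\rho>0$ with the following property. Suppose that every set of $k$ edges is entirely bad with probability at most $\rho^k$. Let $\mathcal G$ be the event that all clusters have at most $(\log n)^2$ edges and the sea has at least $(1-\delta)n^2$ sites. Then $P(\mathcal G^c)$ tends to zero faster than any power of $n$, and*

$$P\{u,v\in Q(\Gamma)\text{ for some cluster }\Gamma\}\le Ce^{-|u-v|}. \tag{3.2}$$

*For large $n$, the following hold on $\mathcal G$.*

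(a) *Any two sites of the sea are joined by a path without bad edges.*

(b) *If a connected set of sites misses the sea, and all edges leaving it are bad, then it lies in a single $Q(\Gamma)$.*

**Proof of Lemma 3.2.** Each edge is adjacent to at most six others, so it lies in at most $(6e)^k<17^k$ connected sets of $k$ edges. The rectangle of such a set has diameter at most $k$ and at most $4k^2$ sites. For small $\rho$, union bounds give (3.2) and the required bound on the largest cluster.

Put $t=(\log n)^{-4}$. If all clusters have at most $(\log n)^2$ edges, then

$$\exp\Big(t\sum_\Gamma|\Gamma|^2\Big)\le\prod_\Gamma(1+2t|\Gamma|^2).$$

Expand the product as a sum over families of disjoint connected sets. Its expectation is at most

$$\exp\Big\{4tn^2\sum_kk^2(17\rho)^k\Big\}\le\exp(t\delta n^2/8) \tag{a}$$

for small $\rho$. So the probability that all clusters are this small and $4\sum|\Gamma|^2>\delta n^2$ is at most $\exp(-t\delta n^2/8)$. This bounds $P(\mathcal G^c)$.

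By planar duality, a minimal edge cut of $\Lambda_n$ is a connected set of edges. If it consists of bad edges, it lies in one cluster $\Gamma$. On $\mathcal G$ and for large $n$, the set $\Lambda_n\setminus Q(\Gamma)$ is connected and meets no edge of the cut. Hence one side of the cut lies in $Q(\Gamma)$. Such a cut cannot separate two sites of the sea, which proves part (a).

For part (b), take a component of the complement of the given set that contains a site of the sea. The edges leaving this component form a minimal cut of bad edges. The other side of that cut contains the given set and must lie in $Q(\Gamma)$. □

**Lemma 3.3.** *Let $\mathrm E_V$ denote expectation over i.i.d. fair signs $V_v$. Uniformly in $x,x'\in[-1,1]^{\Lambda_n}$ and bounded $\tau$,*

$$\mathrm E_V\ell_\tau(x)\ell_\tau(x')=\exp\{\tau^2(x,x')/4\}+o(1). \tag{3.3}$$

*Uniformly in bounded $\tau$ and in laws $\mu$ on $\{\pm1\}^{\Lambda_n}$, with mean $m$,*

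$$\mathrm E_V\Big\{\int\ell_\tau\,d\mu-\ell_\tau(m)\Big\}^2\le C\Big\{N^{-2}\sum_{u,v}|\operatorname{cov}_\mu(x_u,x_v)|\Big\}^{1/2}+o(1). \tag{3.4}$$

**Proof of Lemma 3.3.** The left-hand side of (3.3) equals $\prod_v\{1+\frac14x_vx_v'\sin^2(\tau N^{-1/2})\}$, which gives (3.3). Under $\mu\otimes\mu$, the variable $(x,x')$ has mean $(m,m)$ and variance

$$N^{-2}\sum_{u,v}\Big\{\Big(\int x_ux_v\,d\mu\Big)^2-m_u^2m_v^2\Big\}\le2N^{-2}\sum_{u,v}|\operatorname{cov}_\mu(x_u,x_v)|. \tag{a}$$

Its conditional expectation $(x,m)$ has the same mean and no larger variance. Expand the square in (3.4), apply (3.3) to each term, and use the Lipschitz property of the exponential on bounded sets. □

**Proof of Lemma 2.6.** An edge leading out of $\Lambda_n$ involves a sign that enters no other observation in the sample. The observations on such edges are independent of the rest and can be ignored.

Draw $\hat\sigma$ from the conditional law of $\sigma_{\Lambda_n}$ given $U_{\Lambda_n}$ alone, and draw $\sigma'$ from $\langle\cdot\rangle$, each by an independent randomization. Given $(U,B)_{\Lambda_n}$ and $\hat\sigma$, the configurations $\sigma_{\Lambda_n}$ and $\sigma'$ are two independent draws from $\langle\cdot\rangle$.

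Call an edge $e=\{u,v\}$ bad if it has an active endpoint, or if one of $\sigma_u\sigma_v$, $\sigma'_u\sigma'_v$, $\hat\sigma_u\hat\sigma_v$ differs from $U_e$. The three configurations have the same joint law with $U_{\Lambda_n}$. So each of them violates the edges independently with probability $p$. Among $k$ bad edges, at least $k/4$ are bad for the same one of the four reasons, and an active site accounts for at most four edges. Hence $k$ given edges are all bad with probability at most $(16p^{1/16})^k$. For small $p$, Lemma 3.2 applies.

Put $c(x)=\operatorname{sign}(x,\hat\sigma)$. On $\mathcal G$, Lemma 3.2(a) shows that $\sigma\hat\sigma$ is constant on the sea. Therefore

$$\sigma=c(\sigma)\hat\sigma\ \text{ on the sea},\qquad|(\sigma,\hat\sigma)|\ge1-2\delta, \tag{a}$$

and the same holds for $\sigma'$.

*Decay of covariances.* For $\omega=\pm1$, let $w_\omega=\langle1\{c(x)=\omega\}\rangle$, and let $\mu_\omega$ be $\langle\cdot\rangle$ conditioned on $c(x)=\omega$. Then

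$$2w_\omega^2\operatorname{cov}_{\mu_\omega}(x_u,x_v)=\big\langle(x_u-x_u')(x_v-x_v')\,1\{c(x)=c(x')=\omega\}\big\rangle. \tag{b}$$

Consider the set of sites that are active or at which $x\ne x'$. Let $D$ be the component of $u$ in this set, taken to be empty if $u$ is not in the set.

After the signs of the switch are summed out, the posterior weight of $x$ is a product of one factor for each edge and one for each component of active sites. Each such component lies inside $D$ or is disjoint from it, and $x=x'$ at the sites adjacent to $D$. So exchanging $x$ and $x'$ on $D$ is an involution that preserves both $D$ and the product weight.

The pairs for which $v\notin D$ and the exchange alters neither $c(x)$ nor $c(x')$ form an invariant set. On this set the exchange reverses the sign of the integrand in (b), so it contributes zero.

Suppose now that $\mathcal G$ occurs and $c(\sigma)=c(\sigma')$. By (a), $\sigma=\sigma'$ on the sea, and the sea has no active sites. Thus $D$ misses the sea. Every edge leaving $D$ is bad, so by Lemma 3.2(b) $D$ lies in one $Q(\Gamma)$ and has at most $4(\log n)^4$ sites. By (a) again, for large $n$ the exchange does not alter the values of $c$. We conclude from (3.2) that, uniformly in $u$ and $v$,

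$$\mathrm E\,w_\omega^2|\operatorname{cov}_{\mu_\omega}(x_u,x_v)|\le Ce^{-|u-v|}+o(1). \tag{c}$$

*The two cases.* Suppose $T$ is solvable. Take the real parts of the statistics $W_a$ of Lemma 2.2(b), replaced by zero within distance $R$ of the boundary. Given $(\sigma,U,\hat\sigma)$, they are bounded and finitely dependent, with means $\sigma_a$ away from the boundary. Hence $(W,\hat\sigma)-(\sigma,\hat\sigma)\to0$ in probability. By (a), $c(\sigma)$ agrees with a function of $B_{\Lambda_n}$ and $\hat\sigma$ with probability tending to one. So $\max_\omega w_\omega\to1$ in probability. In this case put $\mu=\langle\cdot\rangle$.

Suppose $T$ is not solvable. By Lemma 2.2(a), $\langle\cdot\rangle$ is invariant under $x\mapsto-x$. Hence $\langle x\rangle=0$, and $\mu_{-1}$ is the reflection of $\mu_1$. By (a), $w_1=w_{-1}\to1/2$ in probability. In this case put $\mu=\mu_1$.

In either case let $m$ be the mean of $\mu$. Uniformly in $u$ and $v$,

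$$\mathrm E|\operatorname{cov}_\mu(x_u,x_v)|\le Ce^{-|u-v|}+o(1),\qquad \mathrm E\Big|\int x_ux_v\,d\mu-\langle x_ux_v\rangle\Big|=o(1). \tag{d}$$

Lemma 3.3 now gives the stated approximations of $M_n$. In the second case the configurations with $c(x)=0$ are negligible, because their weight tends to zero and $\mathrm E_V\ell_\tau(x)=1$.

*Convergence of $(m,m)$.* For a square $S\subset\Lambda_n$ of side $k$, put

$$A_S=k^{-2}\Big\{\sum_{u,v\in S}\langle x_ux_v\rangle^2\Big\}^{1/2}.$$

By (d) and the triangle inequality for the Euclidean norm of matrices,

$$\mathrm E\Big|A_S-k^{-2}\sum_{v\in S}m_v^2\Big|\le C/k+o(1). \tag{e}$$

Define $A_S^\infty$ in the same way, but conditioning on the whole field $(U,B)$. By martingale convergence, $\mathrm E|A_S-A_S^\infty|\to0$ as the distance from $S$ to the boundary grows, uniformly in $n$.

Partition $\Lambda_n$, apart from a negligible strip, into squares of side $k$. Since $(U,B)$ is one-dependent, the ergodic theorem shows that the average of $A_S^\infty$ over these squares tends to a constant $q_k$. Thus

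$$\limsup_{n}\mathrm E|(m,m)-q_k|\le C/k .$$

It follows that $q_k$ converges to some $q$, and $(m,m)\to q$ in probability. Finally, (a) gives $|(m,\hat\sigma)|\ge1-2\delta-o_P(1)$, so that $q\ge(1-2\delta)^2$. □

**Proof of Lemma 2.7.** The conditional law of $(U,B)$ is unchanged when $\sigma$ is replaced by $-\sigma$. So $\langle\cdot\rangle$ is symmetric and $M_n$ is even.

Suppose $T$ is not solvable. By Lemma 2.2(a) the switches can be ignored. Under $\langle\cdot\rangle$ the planes are then independent and each is symmetric. Hence $\langle x_ux_v\rangle=0$ for sites in different planes, and the average covariance in (3.4) is at most $n^{2-d}$. Since $\ell_\tau(0)=1$, we obtain $M_n(\tau_n)\to1$.

Suppose $T$ is solvable. Draw $\hat\sigma$ from the conditional law of $\sigma_{\Lambda_n}$ given $U_{\Lambda_n}$. In each plane, call an edge bad if $\sigma$ or $\hat\sigma$ violates it. As in the preceding proof, Lemma 3.2 applies for small $p$, with $\delta=1/10$. With probability tending to one, every plane section $A$ of $\Lambda_n$ then has a sign $c_A$ such that $\sigma=c_A\hat\sigma$ on at least nine tenths of $A$. For adjacent sections $A$ and $A'=A+e_j$ this implies

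$$c_Ac_{A'}\,n^{-2}\sum_{v\in A}\sigma_v\sigma_{v+e_j}\hat\sigma_v\hat\sigma_{v+e_j}\ge3/5. \tag{a}$$

Replace $\sigma_v\sigma_{v+e_j}$ in this sum by the real part of the statistic $W_v$ of the corresponding switch. By its definition, $W_v$ uses only outputs in the plane of $v$, so it is observed at all but $O(n)$ sites of $A$. Omit those sites. Condition on $(\sigma,U,\hat\sigma)$, split $A$ into $(R+1)^2$ classes of independent terms, and apply Hoeffding's inequality. The replacement changes the left-hand side of (a) by less than $1/2$, except with probability $O(e^{-cn^2})$.

There are $O(n^{d-2})$ adjacent pairs. So all the products $c_Ac_{A'}$ are recovered from the data and $\hat\sigma$ with probability tending to one. Changing the sign of $\hat\sigma$ on the appropriate sections gives $\tilde\sigma$ with $|(\sigma,\tilde\sigma)|\ge4/5$ on the same event. Since $\tilde\sigma$ is conditionally independent of $\sigma$ given $(U,B)_{\Lambda_n}$,

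$$\frac{16}{25}-o(1)\le\mathrm E(\sigma,\tilde\sigma)^2=N^{-2}\sum_{u,v}\mathrm E\,\langle x_ux_v\rangle\tilde\sigma_u\tilde\sigma_v\le\big\{\mathrm E\langle(x,x')^2\rangle\big\}^{1/2}. \tag{b}$$

By (3.3), symmetry and (b),

$$\liminf_n\mathrm EM_n(1)^2=\liminf_n\mathrm E\big\langle\cosh\{(x,x')/4\}\big\rangle>1. \tag{c}$$

On the other hand, $\mathrm EM_n(1)=1$, and $\mathrm EM_n(1)^4\le\max_x\mathrm E_V\ell_1(x)^4$ is bounded. If $\log M_n(1)-c_n\to0$ in probability, uniform integrability would force first $c_n\to0$ and then $\mathrm EM_n(1)^2\to1$. This contradicts (c). □

## References

Abbe, E., Massoulié, L., Montanari, A., Sly, A. and Srivastava, N. (2018) Group synchronization on grids. *Math. Statist. Learn.*, **1**, 227–256.

Baum, L.E. and Petrie, T. (1966) Statistical inference for probabilistic functions of finite state Markov chains. *Ann. Math. Statist.*, **37**, 1554–1563.

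Benjamini, I., Pemantle, R. and Peres, Y. (1998) Unpredictable paths and percolation. *Ann. Probab.*, **26**, 1198–1211.

Bickel, P.J. and Ritov, Y. (1996) Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli*, **2**, 199–228.

Bickel, P.J., Ritov, Y. and Rydén, T. (1998) Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, **26**, 1614–1635.

Comets, F. and Gidas, B. (1992) Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.*, **2**, 142–170.

Cubitt, T.S., Pérez-García, D. and Wolf, M.M. (2015) Undecidability of the spectral gap. *Nature*, **528**, 207–211.

Garban, C. and Spencer, T. (2022) Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.*, **63**, 093302.

Häggström, O. and Mossel, E. (1998) Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, **26**, 1212–1231.

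Hochman, M. and Meyerovitch, T. (2010) A characterization of the entropies of multidimensional shifts of finite type. *Ann. Math.*, **171**, 2011–2038.

Ibragimov, I.A. and Has'minskii, R.Z. (1981) *Statistical Estimation: Asymptotic Theory*. New York: Springer-Verlag.

Kari, J. (1994) Reversibility and surjectivity problems of cellular automata. *J. Comput. System Sci.*, **48**, 149–182.

Lai, T.L. and Lim, J. (2015) Asymptotically efficient parameter estimation in hidden Markov spatio-temporal random fields. *Statist. Sinica*, **25**, 403–421.

Lee, S., Mukherjee, R. and Mukherjee, S. (2025) Inference on Gaussian mixture models with dependent labels. arXiv:2510.06501.

Nishimori, H. (1981) Internal energy, specific heat and correlation function of the bond-random Ising model. *Progr. Theoret. Phys.*, **66**, 1169–1181.

Rebeschini, P. and van Handel, R. (2015) Phase transitions in nonlinear filtering. *Electron. J. Probab.*, **20**, no. 7.

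Scarpa, G., Molnár, A., Ge, Y., García-Ripoll, J.J., Schuch, N., Pérez-García, D. and Iblisdir, S. (2020) Projected entangled pair states: fundamental analytical and numerical limitations. *Phys. Rev. Lett.*, **125**, 210504.

van den Berg, J. (1993) A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, **152**, 161–166.
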